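# Binary Polynomial Optimization Without Odd β-Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a β-cycle in the hypergraph of a multilinear polynomial *odd* if an odd number of its monomials have negative coefficients. We prove that a polynomial with no odd β-cycle can be maximized over the binary points in strongly polynomial time, by means of a linear program of polynomial size. No assumption is made on the degree, the treewidth, or the even β-cycles. The theorem contains the tractability of β-acyclic instances, of polynomials with nonnegative nonlinear coefficients, and of instances whose standard linearization is balanced. In the other direction, the linear program fails to be exact for some objective whenever a β-cycle has an odd number, at least three, of negative edges.

**Keywords:** binary polynomial optimization • multilinear polytope • running intersection property • balanced hypergraphs • extended formulations

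## 1. Introduction

### 1.1. Acyclicity and Sign Patterns

Given a hypergraph $(V,E)$ and rational coefficients $c$, the binary polynomial optimization problem is

$$\max\Big\{\sum_{v\in V}c_vz_v+\sum_{e\in E}c_ez_e:\ z_e=\prod_{v\in e}z_v\ \ \forall e\in E,\ \ z\in\{0,1\}^{V\cup E}\Big\}.\tag{1}$$

The convex hull of its feasible set is the multilinear polytope. Tractable cases of (1) have come from two largely separate lines of work.

The first restricts the hypergraph. The standard linearization describes the multilinear polytope of Berge-acyclic hypergraphs [6, 12], and flower inequalities extend this description to γ-acyclic hypergraphs [12]. Del Pia and Khajavirad [13] introduced running intersection inequalities and reached the kite-free β-acyclic hypergraphs. For all β-acyclic hypergraphs there are now a strongly polynomial algorithm [11] and a polynomial-size extended formulation [14]. Further results bound a treewidth [4, 7] or the complexity of an elimination scheme [5, 15].

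The second restricts the signs. If $c_e\ge0$ for all $e\in E$, then (1) is a minimum cut problem (Rhys [20]). If $c_e\le0$ for all $e\in E$ and the hypergraph is balanced, the standard linearization is exact [3, 18]. Following Hansen and Simeone [19], Crama [9] and Buchheim et al. [6] determined the sign patterns for which the standard linearization is exact. Their condition already fails when a positive edge and a negative edge share two nodes.

A β-acyclic instance and an instance of the second kind have one thing in common: no β-cycle has an odd number of negative edges. Such cycles support the odd β-cycle inequalities of Del Pia and Di Gregorio [10]; see also [16]. We show that excluding them is enough for tractability.

### 1.2. Our Contribution

A *signed hypergraph* $G=(V,E^+,E^-)$ has positive edges $E^+$ and negative edges $E^-$. A set may occur with both signs, in which case it counts as two edges. An objective *conforms* to $G$ if $c_e>0$ only for $e\in E^+$ and $c_e<0$ only for $e\in E^-$. Node coefficients are unrestricted. We call $G$ *β-balanced* if each of its β-cycles has an even number of negative edges.

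**Theorem 1.** *From any signed hypergraph $G$ one can construct in polynomial time a linear relaxation of (1), in an extended space, with all constraint coefficients in $\{0,\pm1\}$. If $G$ is β-balanced, the relaxation has the same optimal value as (1) for every conforming objective, and an optimal solution of (1) can be found in strongly polynomial time.*

The relaxation says that a vanishing monomial has a vanishing variable as a witness. It imposes this disjunction, in the manner of Balas [1], on polynomially many auxiliary monomials. A simpler use of witnesses appears in the red-blue set cover relaxation of Carr et al. [8].

Our proof exchanges variables between two solutions, as in the coloring theory of balanced hypergraphs. The main difficulty is that a negative edge may enclose an arbitrary network of positive edges, so that the running intersection property fails inside it. We summarize such networks by Dilworth truncations, and we prove a contraction lemma that makes the exchanges compatible with these truncations.

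### 1.3. Organization

Section 2 constructs the relaxation. Section 3 studies its exactness and reduces Theorem 1 to two propositions. Section 4 compares the theorem with earlier results, and Section 5 contains the remaining proofs.

## 2. The Witness Relaxation

### 2.1. Holes and Convex Sets

Paths and cycles are taken in the node-edge incidence graph, and "edge" always means hyperedge. A *hole* is an induced cycle with at least three edges, that is, a β-cycle. A path or hole is *positive* if all its edges are positive. It is *odd* or *even* according to its number of negative edges. Deleting nodes or edges preserves β-balancedness. We use Berge's theorem [3, chapter 5] in the following form: *the nodes of a β-balanced signed hypergraph can be two-colored so that every negative edge with at least two nodes receives both colors.*

Following the induced-path convexity of graphs [17], call $S\subseteq V$ *convex* if every induced positive path between two nodes of $S$ has all its nodes in $S$. Equivalently, making $S$ the only negative edge yields a β-balanced signed hypergraph. In particular, the negative edges of a β-balanced signed hypergraph are convex.

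Let $\operatorname{hull}(S)$ be the smallest convex superset of $S$. A convex set containing two nodes of a positive hole $H$ contains them all. Hence any two nodes of $H$ have the same hull, denoted by $\operatorname{hull}(H)$.

An *approach path* from $x\notin S$ to $S$ is a positive path that starts at $x$, has no node in $S$, and ends with its only edge that meets $S$. The intersection of that edge with $S$ is the *trace* of the path.

$$\text{If }S\text{ is convex, the traces of the approach paths from }x\text{ to }S\text{ are nested.}\tag{2}$$

Indeed, two incomparable traces would give an induced positive path that leaves $S$ and returns to it. In particular, positive edges that share a node outside a convex set intersect that set in nested sets. It follows that $\operatorname{hull}(H)$ contains the intersection of any two edges of $H$.

### 2.2. Operations that Preserve β-Balancedness

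In the next three lemmas, which are proved in Section 5.1, $G$ is β-balanced.

**Lemma 1.** *Let $\mathcal A_1,\dots,\mathcal A_r$, $r\ge1$, be sets of positive edges. Call two nodes equivalent if, for every $j$, they are joined by a path with edges in $\mathcal A_j$. Identifying each equivalence class to one node preserves β-balancedness.*

**Lemma 2.** *Adding either of the following as a positive edge preserves β-balancedness:*

(i) *a nonempty intersection of two positive edges;*

(ii) *the set $e_0\cup\bigcup_{i\ne j}(e_i\cap e_j)$, where $e_1,\dots,e_t$ are the edges of a positive hole $H$, the indices range over $1,\dots,t$, and $e_0$ is either empty or an edge of $H$ contained in $\operatorname{hull}(H)$.*

For a family $\mathcal T$ of nonempty subsets of $V$, let $G[\mathcal T]$ have node set $\mathcal T$ and the edges of $G$, where $T$ belongs to $e$ if $T\subseteq e$. We call the nodes of $G[\mathcal T]$ *tokens*.

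**Lemma 3.** *Suppose that $\mathcal T$ contains the singletons and that $G[\mathcal T]$ is β-balanced. Let $T$ be a nonempty subset of a positive edge $L$. A hole of $G[\mathcal T\cup\{T\}]$ is even if it passes through the edge $L$ or has at most one token contained in $L$.*

### 2.3. Auxiliary Sets

We build a family $\mathcal G$, starting with $E^+$, $V$, and the singletons. Let $\mathcal L$ be the family of nonempty intersections of members of $\mathcal G$. We regard all members of $\mathcal L$ as positive edges, and we write $\bar S$ for the smallest one containing $S$.

For each pair of nodes $a,b$ keep a set $B_{ab}$, initially empty. Repeat the following step as long as possible.

> Find a pair $a,b$ and a positive hole $H$ such that either $B_{ab}=\emptyset$ and $a,b$ are consecutive nodes of $H$, or $B_{ab}$ is an edge of $H$ contained in $\operatorname{hull}(H)$. Enlarge $B_{ab}$ by the pairwise intersections of the edges of $H$, and add the result to $\mathcal G$.

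Finally, add all sets $\overline{\{a,b\}}$ to $\mathcal G$. This does not change $\mathcal L$.

There are at most $|V|^3$ steps, and each takes polynomial time even though $\mathcal L$ may be exponentially large. To see this, note that an edge between consecutive nodes $u,v$ of an induced path can be replaced by $\overline{\{u,v\}}$. Thus a shortest path computation decides whether two given nodes of a set are joined by an induced positive path whose interior nodes, at least one, all lie outside the set. Such computations find both the holes and the hulls.

For the rest of this subsection, assume that $G$ is β-balanced. Hulls now refer to the final family $\mathcal L$. By Lemma 2, $(V,\mathcal L,E^-)$ is β-balanced. Applying Lemma 3 repeatedly with $T=L$ shows that

$$\Gamma:=(V,\mathcal L,E^-)[\mathcal L]$$

is β-balanced, because a hole through the token $L$ has no other token contained in $L$. The same argument, with a convex set as the only negative edge, shows that convex sets remain convex in $\Gamma$. So for a positive hole $H$ of $\Gamma$, the union of any two of its tokens has the same hull, again denoted by $\operatorname{hull}(H)$.

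Call $U\in\mathcal L$ *closed* if no positive hole $H$ of $\Gamma$ through the edge $U$ satisfies $U\subseteq\operatorname{hull}(H)$. The next two lemmas are proved in Section 5.2.

**Lemma 4.**

(i) *The tokens of every positive hole $H$ of $\Gamma$ lie in a closed set whose hull is $\operatorname{hull}(H)$.*

(ii) *Let $J\subseteq V$ with $|J|\ge3$. If for each $v\in J$ some member of $\mathcal L$ contains $J\setminus\{v\}$ but not $v$, then $J$ lies in a closed set whose hull is $\operatorname{hull}(J)$.*

(iii) *If two closed sets contain $L\in\mathcal L$ and have the same hull as $L$, their intersection is closed.*

The *top* of $L\in\mathcal L$ is its smallest closed superset with the same hull, if there is one, and is $L$ itself otherwise. The members of $\mathcal L$ with a common top $U$ form a *group*. They are the *upper members* of $U$. The other members of $\mathcal L$ contained in $U$ are its *lower members*. A member of $\mathcal L$ lying between an upper member and $U$ is upper. Also, a negative edge that contains an upper member contains $U$, by convexity.

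Order the groups by the size of the hull of the top. Break ties by putting closed tops first, and then by the size of the top. If $N\subseteq L$, the group of $N$ does not come after the group of $L$. An *initial family* is a union of the first groups in this order that includes all singletons. It is closed under taking subsets in $\mathcal L$.

**Lemma 5.** *Let $\mathcal P$ be an initial family and let $U$ be a top.*

(i) *If an edge of $H$ belongs to $\mathcal P$, the closed set in Lemma 4(i) can be chosen in $\mathcal P$.*

(ii) *If a positive hole of $\Gamma$ passes through the edge $U$, its two tokens in $U$ lie in a common lower member of $U$.*

(iii) *$U\in\mathcal G$.*

(iv) *If $L\in\mathcal L$, $L\not\subseteq U$, and $L\cap U$ is an upper member of $U$, then $L\cap U=e\cap U$ for some $e\in\mathcal G$.*

### 2.4. The Relaxation

Let $\mathcal S$ be the family of nonempty intersections of at most four members of $\mathcal G\cup E^-$. We use complemented variables $y_S=1-z_S$ for $S\in\mathcal S$, and further variables $y^{S,v}_T$. The *witness relaxation* consists of $y_V\le1$ and

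$$y_T=\sum_{v\in S}y_T^{S,v},\qquad 0\le y_T^{S,u}\le y_{T'}^{S,u},\qquad y_{\{u\}}^{S,u}=y_S^{S,u}\tag{3}$$

for all $T\subseteq T'\subseteq S$ in $\mathcal S$ and all $u\in S$.

Every binary point extends to a solution. For each $S$ with $y_S=1$, choose one $v\in S$ with $z_v=0$ and put $y_T^{S,v}=y_T$. Set the remaining variables to zero.

The system (3) implies a version of the running intersection inequalities of [13] in which the separators have their own variables. Let $T_1,\dots,T_m\in\mathcal S$ have union $S\in\mathcal S$. Suppose that this is a running intersection ordering: for $k\ge2$, the set $N_k:=T_k\cap\bigcup_{i<k}T_i$ lies in an earlier $T_i$. Put $N_1=\emptyset$ and $y_\emptyset=0$. If the nonempty sets $N_k$ belong to $\mathcal S$, then

$$y_S\le\sum_{k=1}^m(y_{T_k}-y_{N_k}).\tag{4}$$

Indeed, $y^{S,v}$ is a nonnegative combination, of total weight $y_S^{S,v}$, of indicator vectors of upward closed families containing $\{v\}$. For such a family every difference in (4) is nonnegative, and the difference for the first $T_k$ in the family equals one.

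## 3. Exactness of the Relaxation

### 3.1. A Necessary Condition

**Proposition 1.** *If a hole of $G$ has an odd number $t\ge3$ of negative edges, then the witness relaxation is not exact for some conforming objective.*

**Proof.** Let the edge $e_i$ of the hole join $v_i$ and $v_{i+1}$ and have sign $s_i=\pm1$. Maximize $\sum_is_i(2z_{e_i}-z_{v_i}-z_{v_{i+1}})$, with a large penalty on $1-z_v$ for each node $v$ off the hole. Because $t$ is odd, the binary optimum is at most $t-1$.

Deleting the negative edges divides the hole into $t$ arcs. Let $r(S)$ be the number of arcs whose nodes meet $S$, truncated at two, and put $y_S=r(S)/2$. This point has value $t$, and it remains to satisfy (3).

If $r(S)=1$, use one node of the hole in $S$ as the only witness. If $r(S)=2$, choose $u,v\in S$ on different arcs. Put $y_T^{S,u}=1/2$ when $T$ meets the arc of $u$ or $r(T)=2$, and put $y_T^{S,v}=1/2$ when $T$ meets another arc. All other variables are zero. □

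### 3.2. A Sufficient Condition

Assume that $G$ is β-balanced. We identify a binary point with its set of zeros, viewed as a set of singleton tokens. We then admit the other tokens one group at a time.

A *configuration on* an initial family $\mathcal P$ is an upward closed subset of $\mathcal P$. A set $X$ of tokens *hits* $S$ if some token of $X$ is contained in $S$. We write $[S](X)$ for the indicator of this event.

Let $U$ be a top with $|U|\ge2$, and let $\delta>0$. Give arbitrary weights $a_L\ge0$ to the upper members of $U$, weight $\delta$ to its maximal lower members, and weight zero to all other sets. For a set $B$ of tokens put $a[B]=\sum_La_L[L](B)$. Call a token $N$ *heavy* if $a[\{N\}]\ge\delta$. All lower members are heavy. The associated *truncation term* is

$$\chi(X)=\min\Big\{\sum_i(a[B_i]-\delta):\ B_1,B_2,\dots\text{ partition the heavy tokens of }X\Big\},$$

where the parts are nonempty. This is the Dilworth truncation of a submodular function, and so it is submodular [21, chapter 48]. Merging two parts that hit a common heavy token does not increase the sum.

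A *form on $\mathcal P$* is an expression

$$F=\sum_{L\in\mathcal L}\alpha_L[L]-\sum_{g\in E^-}\beta_g[g]+\sum_j\chi_j,$$

where $\beta\ge0$, $\alpha_L\ge0$ for $L\notin\mathcal P$, and each $\chi_j$ is a truncation term with data $(U_j,\delta_j,a_j)$ and $U_j\in\mathcal P$. The form is *valid* if it is nonnegative on all configurations on $\mathcal P$. For a function $h$ on $\mathcal L\cup\mathcal S$, define

$$F\langle h\rangle=\sum_L\alpha_Lh(L)-\sum_g\beta_gh(g)+\sum_j\Big(\sum_La_{j,L}h(L)-\delta_jh(U_j)\Big).$$

The next two propositions are proved in Sections 5.4 and 5.5.

**Proposition 2.** *Let $\mathcal P^+$ be obtained from an initial family $\mathcal P$ by adding the next group. For every valid form $F$ on $\mathcal P$ there is a valid form $F^+$ on $\mathcal P^+$ with $F^+\langle h\rangle=F\langle h\rangle$ for all $h$.*

**Proposition 3.** *Consider a solution of the witness relaxation that becomes integral when multiplied by a positive integer $k$. Then $ky$ extends to a function $h$ on $\mathcal L\cup\mathcal S$ such that $F\langle h\rangle\ge0$ for every valid form $F$ on $\mathcal L$.*

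**Proof of Theorem 1.** Let $c$ be conforming, let $C$ be the sum of its entries, and write the optimum of (1) as $C+\gamma$. The all-ones point shows that $\gamma\ge0$. The expression

$$F=\sum_vc_v[\{v\}]+\sum_ec_e[e]+\gamma[V]$$

is a valid form on the family of singletons. Apply Proposition 2 until all groups have been added, and then apply Proposition 3 to an optimal vertex of the relaxation. This gives $c^\top y+\gamma y_V\ge0$. Hence the value $C-c^\top y$ of the relaxation is at most $C+\gamma$.

Tardos's algorithm [22] solves linear programs with $\{0,\pm1\}$ constraint matrices in strongly polynomial time. Exactness persists when node variables are fixed, because this can be enforced by large node coefficients. Fixing the variables one at a time while keeping the optimal value produces an optimal binary point. □

## 4. Connections with Earlier Tractable Classes

If $(V,E)$ is β-acyclic, take $E^+=E^-=E$. Then every objective conforms, and Theorem 1 gives a polynomial-size extended formulation of the multilinear polytope. The existence of such a formulation is the main result of [14], whose formulation is much smaller than ours.

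If $E^-=\emptyset$, every hole is even. If $E^+=\emptyset$, β-balancedness is ordinary balancedness. The criterion of [6, 9] excludes every cycle with an odd number of negative edges in which each negative edge contains only two nodes of the cycle. Odd holes are such cycles, so this class is also covered.

The containments are strict. Take a balanced hypergraph and replace its nodes $u$ by disjoint sets $V_u$. Make the expanded edges negative, and place arbitrary positive edges inside each $V_u$. A hole either is positive and lies in one $V_u$, or corresponds to a hole of the balanced hypergraph. The result is therefore β-balanced. It violates the criterion of [6, 9] as soon as a positive edge lies inside a negative one. Moreover, its underlying hypergraph can contain an arbitrary graph, so no theorem that ignores signs can cover these instances unless P = NP.

We do not give a recognition algorithm for β-balancedness, and none is needed. On any input, the procedure above either finds a binary point attaining the relaxation bound, which is then optimal, or fails and thereby proves that an odd β-cycle exists. We also do not claim a full converse of Theorem 1: Proposition 1 does not cover holes with exactly one negative edge.

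## 5. Technical Proofs

### 5.1. Proofs of Lemmas 1–3

Let $g_1,\dots,g_m$, $m\ge2$, be the edges of an induced path $P$, in order. A node set $K$ *closes* $P$ if it meets $g_1$ and $g_m$ and has the following property: whenever $K$ meets $g_i$ and $g_j$ with $j\ge i+2$, but no edge between them, the number of negative edges among $g_i,\dots,g_j$ is even. Call two consecutive edges of different signs a *mixed pair*.

**Claim 1.** *Suppose that every nonempty union of $K_1,\dots,K_r$ closes $P$. Put $\iota(A)=1$ if $A$ meets every $K_j$, and $\iota(A)=0$ otherwise. Modulo two, the number of negative edges of $P$ equals*

$$\sum_{1<i<m,\ g_i\text{ negative}}\iota(g_i)\ +\sum_{\text{mixed pairs }g,e}\big(\iota(g)+\iota(e)+\iota(g\cup e)\big).\tag{5}$$

**Proof of Claim.** Let $r=1$. Count the negative edges in each interval between consecutive edges met by $K_1$, ends included, and add these counts. Interior edges met by $K_1$ are counted twice, and all other edges once. An interval is odd exactly when it is a mixed pair. This gives (5).

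For general $r$, add the resulting congruences for the $2^r-1$ nonempty unions. A set that meets exactly $s$ of the $K_j$ meets $2^r-2^{r-s}$ of the unions, and this number is odd exactly when $s=r$. □

Now let $P$ join two nodes $x\in g_1$ and $y\in g_m$. A *link* is a node set $K\ni x,y$ that is connected by paths whose nodes lie in $K$ and whose edges are positive and contain no node of $P$ outside $K$. A link *avoids* an interior edge of $P$ if it is disjoint from that edge. It avoids $g_1$ if it is disjoint from $g_1\cap g_2$, and it avoids $g_m$ if it is disjoint from $g_{m-1}\cap g_m$.

**Claim 2.** *If a link exists and each negative edge of $P$ is avoided by some link, then $P$ is even.*

**Proof of Claim.** Unions of links are links. Every link closes $P$, since a shortest path through the link from $g_i$ to $g_j$ completes $g_i,\dots,g_j$ to a hole. Apply Claim 1 to all links. The first sum in (5) vanishes. Consider a mixed pair with $g$ negative, $e$ positive, and common path node $p$.

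Suppose that $g$ is interior. The term of the pair is odd only if $\iota(e)=0$ and $\iota(g\cup e)=1$. Then some link $K$ meets $g$ but not $e$, and some link $K'$ meets $e$ but not $g$. A shortest path from $p$ to $g\cap K$ through $e$ and these two links leaves $g$ at its second node. This contradicts convexity.

Suppose that $g=g_1$. Then $\iota(g)=\iota(g\cup e)=1$. If a link avoiding $g$ met $e$, a shortest path from $p$ to $x$ through $e$ and that link would again leave $g$. So $\iota(e)=0$. The case $g=g_m$ is symmetric. □

**Proof of Lemma 1.** Identifying one class leaves the other classes unchanged, so it suffices to treat one class $C$. Consider a hole through the new node, with edges $g_1,\dots,g_m$. Only $g_1$ and $g_m$ meet $C$. If they share a node of $C$, the hole comes from a hole of $G$. Otherwise any $x\in g_1\cap C$ and $y\in g_m\cap C$ give an induced path $P$. For every $j$, the connected component $K_j$ of $\mathcal A_j$ containing $C$ is a link.

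For a negative edge $g$ and a node $w\notin g$, let $t_g(w)$ be the smallest trace in (2), if there is one. Every connected union of positive edges that contains $w$ and meets $g$ contains $t_g(w)$. Hence, if $w\in C$ and all $K_j$ meet $g$, then $t_g(w)\subseteq C$. In particular, every interior negative edge is avoided by some $K_j$.

It remains to choose $x$ and $y$. Start with any $y_0\in g_m\cap C$. If $g_1$ is negative, choose $x\in t_{g_1}(y_0)\subseteq C$, and let $K$ be the union of the edges of an approach path with this trace. Otherwise choose $x$ arbitrarily. If $g_m$ is negative, choose $y\in t_{g_m}(x)\subseteq C$ and define $K'$ in the same way. Otherwise put $y=y_0$.

When $K$ is defined, it contains $x$ and $y_0$, and hence also $y$. So it is a link, and it avoids $g_1$. Likewise $K'$ avoids $g_m$. Claim 2 now applies. □

**Proof of Lemma 2.** A hole through the new edge gives an induced path $P$ whose ends $x,y$ lie in the new edge and whose interior nodes do not. We show that $P$ is even.

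For (i), let the two edges be $e$ and $e'$, and use the links $e\cap V(P)$ and $e'\cap V(P)$. They share only $x$ and $y$, so each end edge of $P$ is avoided. If an interior negative edge $g$ met them in nodes $p$ and $q$, respectively, then $x,e,p,g,q,e'$ would be an odd hole.

For (ii), if $x,y\in e_0$, then $e_0$ completes $P$ to a hole of $G$. Assume otherwise. Each of $x,y$ lies in two edges of $H$ or lies only in $e_0$. Hence $H$ has two arcs, each running from an edge containing $x$ to an edge containing $y$, that share no edge except possibly $e_0$. Choose both arcs minimal. Let $K_j$ consist of the nodes of $H$ inside arc $j$ and the nodes of $P$ that lie in its edges.

These sets are links. Each interior node of $P$ lies in at most one edge of $H$, and none lies in $e_0$. So $K_1\cap K_2=\{x,y\}$.

Suppose that a negative edge $g$ of $P$ meets both sets $K_j\setminus\{x,y\}$. By symmetry, assume $y\notin g$. Join a node of $g$ in the first set to a node of $g$ in the second by an induced path that uses the edges of the two arcs and nodes of $(K_1\cup K_2)\setminus\{x\}$. By convexity, this path stays in $g$. It cannot pass through $y$, so it crosses $e_0$ between two nodes of $H$. Then $g\supseteq\operatorname{hull}(H)\ni y$, a contradiction. Claim 2 applies. □

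**Proof of Lemma 3.** We may assume that the hole passes through $T$. Let its edges be $g_1,\dots,g_m$, with $T\subseteq g_1\cap g_m$. If $L$ occurs, let it be $g_m$.

Every nonempty set $K$ of singleton tokens contained in $T$ closes this path. Indeed, let $g_i,g_j$ be as in the definition. If they share a token of $K$, that token completes a hole. Otherwise both edges are interior, and a token of $K$ in each, joined by $L$, completes a hole.

Apply Claim 1 to the singletons in $T$, so that $\iota(A)=1$ means $T\subseteq A$. Interior edges contribute zero. A mixed pair that includes an end edge contributes two. If an interior mixed pair covered $T$, a node of $T$ from each of its two differences, together with $L$ and the token between the pair, would give an odd hole of $G[\mathcal T]$. Thus (5) is even. □

### 5.2. Proofs of Lemmas 4 and 5

**Claim 3.** *If a closed set $U\subseteq\operatorname{hull}(H)$ contains two tokens of a positive hole $H$, then it contains them all. If the tokens of $H$ are singletons, $U$ also contains the intersection of any two edges of $H$.*

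**Proof of Claim.** An arc of $H$ that leaves $U$ and returns forms a hole with $U$. This hole shares two tokens with $H$, so it has the same hull, contrary to closedness. For the second statement, a node of $(e\cap e')\setminus U$ gives such a hole with edges $e,e',U$. □

**Claim 4.** *A positive hole of $\Gamma$ through an edge $L$ can be transformed into one through $L$ with singleton tokens, by steps that each retain at least two tokens.*

**Proof of Claim.** Let $A$ be a token of the hole that is not a singleton. If $A\not\subseteq L$, put $e=L$. Otherwise let $e$ be the edge that follows $A,L$ on the hole. Choose $v\in A\setminus e$. Take the maximal run of edges around $e$ that do not contain $v$, together with its two neighboring edges, and close it with the token $\{v\}$. This hole has fewer nonsingleton tokens. □

**Proof of Lemma 4.** The steps in Claim 4 preserve the hull. By the stopping rule, every nonempty final set $B_{ab}$ is therefore closed. Hulls only grow during the construction, so induction on the steps gives $\operatorname{hull}(B_{ab})=\operatorname{hull}(\{a,b\})$.

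For (i), apply Claim 4 and choose consecutive nodes $a,b$ of the resulting hole. Applying Claim 3 backward along the steps shows that $B_{ab}$ contains the tokens of $H$.

For (ii), any three nodes of $J$ are the nodes of a positive hole. Claim 3 gives $J\subseteq B_{ab}$ for distinct $a,b\in J$.

For (iii), consider a hole that violates closedness of the intersection. By Claim 3, both closed sets contain all its tokens. This is impossible, since an edge of a hole contains only two of its tokens. □

**Proof of Lemma 5.** Let $B$ be the closed set given by Lemma 4(i) for the hole in question.

(i) Let $N\in\mathcal P$ be an edge of $H$. Then $N\cap B\in\mathcal P$ has hull $\operatorname{hull}(H)$. Its top is closed and belongs to $\mathcal P$, and by Claim 3 it contains the tokens of $H$.

(ii) We show that $U\cap B$ is a lower member. If $U$ is closed, then $U\not\subseteq\operatorname{hull}(B)$, so $U\cap B$ has a smaller hull than $U$. If $U$ is not closed, it is the only member of its group. In that case $U\not\subseteq B$, since otherwise $B$ would be a closed superset of $U$ with the same hull.

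(iii) Choose a minimal $J$ with $\bar J=U$. If $|J|\le2$, we are done. Otherwise $J$ satisfies the hypothesis of Lemma 4(ii). For distinct $a,b\in J$, the set $B_{ab}$ then contains $U$ and has the same hull, so $U$ is closed. Applying Claim 3 successively to the holes used to build $B_{ab}$ gives $B_{ab}\subseteq U$.

(iv) If $U$ is not closed, then $L\cap U=U$ and we take $e=V$. Let $U$ be closed and choose $p\in L\setminus U$. Suppose that two members $e,e'\supseteq L$ of $\mathcal G$ intersect $U$ in incomparable sets. They form a hole with $p$ and $U$. Its hull contains $e\cap e'\supseteq L\cap U$, and hence contains $U$, a contradiction. So these intersections are nested, and the smallest is $L\cap U$. □

### 5.3. An Exchange Lemma

Let $\mathcal P\subseteq\mathcal P'$ be initial families, and let $X,Y$ be configurations on $\mathcal P'$. We allow $X$ to carry one *extra token* $T\notin\mathcal L$, provided that $\bar T\in X\setminus Y$. In this subsection, all paths use tokens of $X\cup Y$.

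Let $\mathcal R$ be the family of members of $\mathcal L$ that are not hit by both $X$ and $Y$, and put $\mathcal C=X\cap Y\cap\mathcal P$. We use three partitions of the tokens.

- *Components* are the connected components with respect to the edges $\mathcal R$.
- *Regions* are the connected components with respect to $\mathcal R\cup\mathcal C$.
- Two tokens of a region are in the same *class* if, for every $N\in\mathcal C$, they remain connected after the edges containing $N$ are deleted from $\mathcal R\cup\mathcal C$.

Classes are unions of components. Each token of $X\cap Y$ is a class by itself, and every other component lies in $X\setminus Y$ or in $Y\setminus X$. Let $Q$ be the signed hypergraph with edges $\mathcal L$ and $E^-$ obtained by identifying each class.

A two-coloring of the classes in $X\triangle Y$ defines sets $X'$ and $Y'$, each consisting of $X\cap Y$ and the tokens of one color.

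**Lemma 6.**

(i) *$Q$ is β-balanced.*

(ii) *A negative edge that contains no member of $\mathcal C$ meets at most one component of each class.*

(iii) *The sets $X',Y'$ are configurations, apart from the extra token, which accompanies $\bar T$. Together they hit each member of $\mathcal P'$ as often as $X,Y$ do, and no member of $\mathcal L$ more often. Every truncation term with top in $\mathcal P$ satisfies $\chi(X')+\chi(Y')\le\chi(X)+\chi(Y)$, where the extra token is ignored.*

**Proof.** (i) If there is an extra token, first identify the tokens contained in $\bar T$. They lie in one component. A hole of the result lifts, with the same parity, to a hole that passes through $\bar T$ or has at most one token in $\bar T$. It is even by Lemma 3. Now apply Lemma 1.

(ii) We first record two facts for an arbitrary negative edge $g$.

(a) A shortest path between two tokens of $g$, with respect to a family of positive edges that includes $\mathcal R$, stays in $g$.

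(b) The tokens of a positive hole inside $g$ lie in a closed set contained in $g$. This set can be chosen in $\mathcal P$ if an edge of the hole belongs to $\mathcal P$.

Without an extra token, these are convexity and Lemmas 4(i) and 5(i). With an extra token, a shortest path has at most two tokens in $\bar T$, and if it has two we may join them by $\bar T$. Then Lemma 3 gives (a). For (b), replace $T$ by $\bar T$, which lies in the same positive edges. At least two tokens of the hole remain in $g$.

Now suppose that $g$ contains no member of $\mathcal C$ but contains tokens $A,B$ from different components of one class. Choose a minimal downward closed subfamily $\mathcal C_0$ of $\mathcal C$ such that $\mathcal R\cup\mathcal C_0$ connects $A$ and $B$. Let $N$ be a maximal member of $\mathcal C_0$. A shortest connecting path crosses $N$ between tokens $A_0,B_0$ of $g$, and none of its other edges contains $N$.

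Since $A$ and $B$ are in one class, $A_0$ and $B_0$ are joined by a path in $\mathcal R\cup\mathcal C$ with no edge containing $N$. Take a shortest such path, which stays in $g$ by (a), and cut it at its tokens contained in $N$. A piece with a single edge $L$ can be replaced by the edge $L\cap N\subsetneq N$. A longer piece forms a hole with $N$. By (b), its tokens lie in a member of $\mathcal P$ contained in $g$, and this member must belong to $\mathcal R$. Thus $\mathcal R\cup(\mathcal C_0\setminus\{N\})$ connects $A$ and $B$, a contradiction.

(iii) The statements other than the last hold because each edge of $\mathcal R$ meets at most one class. By submodularity, it suffices to prove

$$\chi(X')+\chi(Y')=\chi(X\cup Y)+\chi(X\cap Y).\tag{6}$$

Fix $N\in\mathcal C$ and delete the edges containing $N$ from $\mathcal R\cup\mathcal C$. Divide the tokens in $\mathcal P$ that do not contain $N$ into two sides, each a union of the resulting connected components. A member of $\mathcal P$ hit from both sides contains $N$.

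Consider an optimal partition for a configuration between $X\cap Y$ and $X\cup Y$. For a part not containing the token $N$, let $w$ be the total weight of the supersets of $N$ that it hits. If $w\ge\delta$, then $N$ is heavy, and the part can be merged with the part of $N$ at no loss. If $w<\delta$, the part lies on one side, since otherwise splitting it would reduce the cost.

The part of $N$, if there is one, always pays for all supersets of $N$, and its remaining cost is additive over the two sides. Hence $\chi$ is a function of one side plus a function of the other. The same holds, more simply, when the sides are unions of regions. Any two classes are separated in one of these ways. So all second differences of $\chi$ with respect to classes vanish, which proves (6). □

Call a negative edge *critical* if it is hit by both $X$ and $Y$ but contains no token of $X\cap Y$. By (ii), it meets at least two classes. By (iii), if every critical edge receives both colors, then every form $F$ on $\mathcal P$ satisfies

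$$F(X')+F(Y')\le F(X)+F(Y).\tag{7}$$

### 5.4. Proof of Proposition 2

Let $U$ be the top of the new group. We evaluate the expression $F$ on configurations on $\mathcal P^+$. The *pattern* of such a configuration is its set of tokens contained in $U$. Let $\psi(\tau)$ be the minimum of $F$ over configurations with pattern $\tau$. A configuration is *optimal* if it attains this minimum for its pattern. A nonempty pattern is *hollow* if it consists of upper members.

Call a negative edge a *guard* if it contains $U$. Only guards can be hit by upper members. Hence

$$F(Z)\ge F(Z\cap\mathcal P)\ge0\quad\text{if }Z\cap\mathcal P\text{ hits every guard.}\tag{8}$$

In particular, $\psi(\tau)\ge0$ unless $\tau$ is hollow. Also, deleting from a pattern a minimal token that is an upper member other than $U$ does not increase $\psi$.

For an upper member $N$, let $\sigma_N$ be the pattern of all members between $N$ and $U$. Call $N$ *light* if $\psi(\sigma_N)<0$. The light members form an upward closed family. If $U$ is not light, then $F^+=F$ works. So assume that $\delta:=-\psi(\{U\})>0$.

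#### 5.4.1. Exchanges with a Hollow Pattern

Apply Section 5.3 with $\mathcal P'=\mathcal P^+$ and no extra token, where $X$ has a nonempty pattern $\tau$ and $Y$ has a hollow pattern $\sigma$.

**Claim 5.** *Within one region, the tokens contained in $U$ lie in one component. If there is more than one, they are connected under inclusion in $\tau\triangle\sigma$. The set $U$ is convex in $Q$. If a positive edge $q$ contains two nodes of $Q$ that lie in $U$, then $q\cap U\in\sigma$, and the edge $q\cap U$ contains both nodes.*

**Proof of Claim.** Take an induced positive path between two tokens in $U$, with no interior token in $U$. If it has more than one edge, its ends lie in a lower member by Lemma 5(ii), and this member belongs to $\tau\setminus\sigma$. If it has a single edge $e$, its ends lie in $e\cap U$.

So there are two possibilities. Either the ends lie in a common token of $\tau\triangle\sigma$, and hence in one component, or the path is a single edge $e$ with $e\cap U\in\tau\cap\sigma$. In the second case $e\notin\mathcal R\cup\mathcal C$.

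This proves the statements about regions. Applied to paths through $q$ and the two regions concerned, it proves the last statement. It also shows that $U$ is convex once the components have been identified. Lemma 1, with $U$ as the only negative edge, transfers convexity to $Q$. □

Delete the nodes $\mathcal C$ from $Q$ and identify the nodes in $U$. The result is β-balanced by Lemma 1. Color it by Berge's theorem, and assign the color of the identified node to $X'$. We call this a *sorted coloring*.

**Claim 6.** *A sorted coloring satisfies (7). Hence $\psi(\tau\cup\sigma)+\psi(\tau\cap\sigma)\le\psi(\tau)+\psi(\sigma)$.*

**Proof of Claim.** Let $g$ be critical, with tokens $A\in X$ and $B\in Y$. It suffices to show that their two classes do not both meet $U$. If they do, they lie in different regions by Claim 5.

A shortest path from $B$ to $A$ with edges in $\mathcal R\cup\mathcal C\cup\{U\}$ stays in $g$. Its first token in $U$ lies in the class of $B$ by Claim 5, and hence in the component of $B$ by Lemma 6(ii). This token belongs to $Y$, so it is an upper member. Thus $g$ contains the common token $U$, a contradiction. □

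**Claim 7.** *For each light $N$ there is a guard $f_N$ with the following property. If $Z$ is an optimal configuration containing $N$, then every token of $Z$ in $f_N$ is joined within $Z$ to a token in $U$ by a positive path none of whose edges contains $N$.*

**Proof of Claim.** Choose an optimal $Y$ with pattern $\sigma_N$ so that $Y\cap\mathcal P$ hits as many guards as possible. By (8), it misses some guard $f_N$.

Apply a sorted coloring to $X=Z$ and $Y$. The patterns do not change, so $Y'$ is optimal. Consider a guard that contains no member of $\mathcal C$ and meets a component with no token in $U$. By Lemma 6(ii), the class of that component does not meet $U$. So the guard receives both colors and is hit by $Y'\cap\mathcal P$.

In particular, $Y'\cap\mathcal P$ hits every guard hit by $Y\cap\mathcal P$. By the choice of $Y$, it misses $f_N$. Therefore every component that meets $f_N$ has a token in $U$. Edges of $\mathcal R$ do not contain $N$, and the claim follows. □

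**Claim 8.** *Let $\sigma\subseteq\tau$ be nonempty patterns, where all members of $\sigma$ are light. Suppose that $\tau\setminus\sigma$ is partitioned into $K$ and $K'$, with no inclusion between a token of $K$ and a token of $K'$. Then*

$$\psi(\sigma\cup K)+\psi(\sigma\cup K')\le\psi(\tau)+\psi(\sigma).$$

**Proof of Claim.** Take optimal $X,Y$ with patterns $\tau,\sigma$, and take a sorted coloring. By Claim 5, no class meets both $K$ and $K'$. Call the classes that meet them $K$-classes and $K'$-classes.

Consider the critical edges that do not contain classes of both kinds. Suppose that they do not connect a $K$-class to a $K'$-class. Reverse the colors of all classes that they connect to a $K$-class, the $K$-classes included. Every critical edge still receives both colors, and (7) proves the claim.

Otherwise, take a shortest connecting path $P_0$. It has at least two edges, and each node of $Q$ in $U$ lies in at most one of them. We derive a contradiction.

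Call an induced path of $Q$ a *tie* if it has at least two edges, its ends lie in $U$, its interior nodes lie outside $U$, and its negative edges belong to $P_0$. The path $P_0$ is a tie. Every tie is even, because the positive edge $U$ completes it to a hole. Every tie has a negative edge, because $U$ is convex.

Choose a tie $P$ with the fewest negative edges, and let $A,B$ be its ends. Call a node of $P$ *odd* if it has an odd number of negative edges on each side. We prove two facts.

*First, the last edge $q$ of any approach path $R$ from an odd node $w$ to $U$ contains both $A$ and $B$.* Suppose not. Then every induced path from $A$ to $B$ within $P\cup R$ is a tie. By minimality, every path from $A$ to $B$ within $P\cup R$ uses all negative edges of $P$.

Choose a node $M$ in both $q$ and $U$. By symmetry, assume that $M$ lies in no negative edge of the subpath $P[w,B]$. A shortest path from $q$ to $B$ within $R\cup P[w,B]$ uses all negative edges of that subpath, so it is odd.

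Cut this path at its edges containing $M$, which are all positive. A piece between two such edges either has no other edge or forms a hole with $M$. The final piece, preceded by $M$, is a single positive edge or a tie. So all pieces are even, a contradiction.

*Second, for each $N\in\sigma$, some odd node has an approach path to $U$ whose last edge does not contain $N$.* Cut $P$ at its nodes in $f_N$. Every piece with at least two edges forms a hole with $f_N$ and is therefore odd. So the first piece that has a negative edge ends at an odd node in $f_N$. Claim 7, applied to $X$ or $Y$, supplies the approach path.

By the first fact and Claim 5, the last edge $q$ of each approach path from an odd node satisfies $q\cap U\in\sigma$, and the edge $q\cap U$ contains $A$ and $B$. Such paths exist by the second fact. Choose one, $R$ from $w$, for which $N=q\cap U$ is minimal.

The second fact gives another, $R'$ from $w'$, with $N\not\subseteq N':=q'\cap U$. By minimality, $N'\not\subseteq N$. No edge of $P$ contains $N$, since it would contain both $A$ and $B$. Hence no edge of $R\cup P[w,w']\cup R'$ contains both $N$ and $N'$. A shortest path between the nodes $N$ and $N'$ through this subgraph is a tie with fewer negative edges than $P$, a contradiction. □

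#### 5.4.2. Construction of the New Form

Let $N\ne U$ be an upper member. If all members of $\sigma_N\setminus\{N\}$ are light, put

$$a_N=\psi(\sigma_N)-\psi(\sigma_N\setminus\{N\})\ge0.$$

Give the other upper members, including $U$, weight zero. Let $\chi$ be the truncation term defined by these weights and $\delta$, and put

$$F^+=F+\chi-\sum_La_L[L]+\delta[U].$$

This is a form on $\mathcal P^+$ with $F^+\langle h\rangle=F\langle h\rangle$. It agrees with $F$ on configurations with empty pattern. Write $\theta(\tau)=\psi(\tau)-a[\tau]+\delta$. It remains to show that $\theta(\tau)+\chi(\tau)\ge0$ for every nonempty pattern $\tau$.

Let the upper member $N\ne U$ be a minimal token of $\tau$. Then

$$\theta(\tau)\ge\theta(\tau\setminus\{N\}).\tag{9}$$

This was noted after (8) when $a_N=0$. Otherwise it is Claim 8 with $\sigma=\sigma_N\setminus\{N\}$ and $K=\{N\}$.

Suppose that $\tau$ is hollow and all its nonminimal tokens are light. Claim 6, applied to $\tau\setminus\{N\}$ and $\sigma_N$, gives equality in (9). By induction, $\theta(\tau)=\theta(\{U\})=0$. Applying this to $\sigma_N$, for light $N$ and for maximal nonlight $N$, shows that an upper member is heavy exactly when it is not light.

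If $\tau$ has no heavy token, then $\theta(\tau)=\chi(\tau)=0$. Otherwise choose an optimal partition for $\chi(\tau)$ with the fewest parts, and let $\tau_1,\dots,\tau_r$ be the patterns obtained by closing its parts upward. Any two of them share only light tokens. By (9), followed by repeated use of Claim 8,

$$\theta(\tau)\ge\theta(\tau_1\cup\dots\cup\tau_r)\ge\sum_i\theta(\tau_i).$$

Here each use of Claim 8 takes $\sigma=\tau_i\cap\bigcup_{j>i}\tau_j$, for which $\theta(\sigma)=0$. Adding $\chi(\tau)=\sum_i(a[\tau_i]-\delta)$ gives

$$\theta(\tau)+\chi(\tau)\ge\sum_i\psi(\tau_i).$$

Each $\tau_i$ contains a lower member or a nonlight upper member, so $\psi(\tau_i)\ge0$. □

### 5.5. Proof of Proposition 3

#### 5.5.1. A Starting Family

Put $h=ky$ on $\mathcal S$. For a top $U$, a node $v\in U$, and $N\in\mathcal L$ with $N\subseteq U$, define

$$h^{U,v}(N)=\max\{ky^{U,v}_S:\ S\in\mathcal S,\ S\subseteq N\}.$$

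This is well defined by Lemma 5(iii). For $N\in\mathcal L$ with top $U$, put $h(N)=\sum_vh^{U,v}(N)$. By (3), the two definitions of $h$ agree.

We have $h(S)\le h(L)$ whenever $S\in\mathcal S\cup\mathcal L$, $L\in\mathcal L$, and $S\subseteq L$. For $S\in\mathcal S$, this follows from (3). For $S\in\mathcal L$ with top $U$, the definition gives $h(S)\le h(L\cap U)$, and $L\cap U$ either equals $L$ or belongs to $\mathcal S$ by Lemma 5(iv). Thus the sets $Z_i=\{L\in\mathcal L:h(L)\ge i\}$, $i=1,\dots,k$, are configurations.

**Claim 9.** *Every truncation term satisfies $\sum_i\chi(Z_i)\le\sum_La_Lh(L)-\delta h(U)$.*

**Proof of Claim.** Let $\mathcal D$ consist of the upper members of $U$ and the lower members that belong to $\mathcal S$.

A maximal lower member $M$ with top $U'$ equals $U\cap U'$. So $M$ and its nonempty intersections with other maximal lower members belong to $\mathcal D$. If $L$ is an upper member and $M\cap L$ is nonempty with top $U''$, then Lemma 5(iv) gives $M\cap L=U\cap U'\cap U''\cap e$ for some $e\in\mathcal G$. This set belongs to $\mathcal D$ as well.

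Take an optimal partition for $\chi(Z_i\cap\mathcal D)$ with the fewest parts, so that comparable heavy tokens lie in the same part. Add each heavy token $N\in Z_i\setminus\mathcal D$ to the part of a maximal lower member $M\supseteq N$. That part already hits every $L\supseteq N$ of positive weight, through the token $M\cap L$. Hence $\chi(Z_i)\le\chi(Z_i\cap\mathcal D)$.

The nonempty level sets of the functions $h^{U,v}$ on $\mathcal D$ form $h(U)$ upward closed families, counted with multiplicity. Each contains a singleton, which is heavy, and each $L\in\mathcal D$ belongs to exactly $h(L)$ of them. Partitions with one part bound the sum of their $\chi$-values by the right-hand side of the claim. Repeatedly replacing two families by their union and intersection yields the chain $Z_i\cap\mathcal D$, and by submodularity it does not increase the sum. □

Fix a valid form $F$ on $\mathcal L$. Call a list of $k$ configurations *admissible* if each $L\in\mathcal L$ belongs to exactly $h(L)$ of them, and the total of the truncation terms of $F$ over the list is at most that over $Z_1,\dots,Z_k$.

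Let $d(S)$ be the number of configurations in the list that hit $S$. Choose an admissible list $X_1,\dots,X_k$ that maximizes the *score* $\sum_{g\in E^-}d(g)$. We will prove that $d(f)\ge h(f)$ for all $f\in E^-$. Claim 9 then gives

$$0\le\sum_iF(X_i)\le F\langle h\rangle.$$

#### 5.5.2. Running Intersections Inside a Negative Edge

Fix $f\in E^-$, and let $\mathcal L_f$ be the family of nonempty sets $L\cap f$ with $L\in\mathcal L$. For $S\in\mathcal L_f\setminus\mathcal L$, let $\mathcal M(S)$ consist of the maximal members of $\mathcal L_f$ properly contained in $S$.

**Claim 10.** *The set $S$ and the members of $\mathcal M(S)$ belong to $\mathcal S$. A nonempty intersection of two distinct members belongs to $\mathcal S\cap\mathcal L$. The family $\mathcal M(S)$ has the running intersection property.*

**Proof of Claim.** We have $S=\bar S\cap f$ and $\bar S\not\subseteq f$. By (2), $S=e\cap f$ for some $e\in\mathcal G$. By maximality, each member of $\mathcal M(S)$ equals $S\cap e'$ for some $e'\in\mathcal G$. For distinct members $T,T'$, property (2) gives $\bar T\cap\bar T'\subseteq f$, and so $T\cap T'=\bar T\cap\bar T'$. This proves the first two statements.

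Join two nodes of $S$ if they share a member of $\mathcal M(S)$. By [2], the running intersection property holds if this graph is chordal and each of its cliques lies in a member. A chordless cycle of length at least four gives a positive hole. A minimal clique that lies in no member satisfies the hypothesis of Lemma 4(ii).

In either case, Lemma 4 places the nodes concerned in a closed set $B\subseteq f$. The set $B\cap S=B\cap\bar S$ belongs to $\mathcal L$, so it is a proper subset of $S$. It therefore lies in a member of $\mathcal M(S)$, a contradiction. □

A set of tokens *splits* $S$ if its tokens contained in $S$ can be divided into two nonempty parts so that no member of $\mathcal M(S)$ contains tokens of both.

**Claim 11.** *Let $X,Y$ be as in Section 5.3, with $\mathcal P=\mathcal P'=\mathcal L$. Assume that the extra token, if any, is a member of $\mathcal L_f$ properly contained in $S$. Suppose that $X$ splits $S$, that $\bar S\in Y$, and that $Y$ does not hit $S$. Then some coloring makes $X',Y'$ hit every negative edge at least as often as $X$ and $Y\cup\{S\}$ do.*

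**Proof of Claim.** We first show that tokens from the two parts lie in different components. Otherwise, take a shortest path in $\mathcal R$ between the parts. It stays in $f$ by fact (a) in the proof of Lemma 6, and it has no interior token in $S$. It has at least two edges, because no edge of $\mathcal R$ contains $S$. So it forms a hole with $\bar S$.

By fact (b), its ends lie in a set $B\cap\bar S$ with $B\in\mathcal L$ and $B\subseteq f$. This is a proper subset of $S$, contrary to the definition of the parts.

Hence a negative edge that is hit by both $X$ and $Y\cup\{S\}$ either contains a token of $X\cap Y$ or meets two components. In the latter case, if it has no common token, it meets two classes by Lemma 6(ii). Berge's theorem, applied to the classes in $X\triangle Y$, gives the coloring. □

#### 5.5.3. Augmentation

Call $S\in\mathcal L_f$ *deficient* if $d(S)<h(S)$. No member of $\mathcal L$ is deficient. Suppose that $f$ is deficient, and choose a maximal sequence of deficient sets $f=S_0,S_1,\dots,S_r$ with $S_{j+1}\in\mathcal M(S_j)$.

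We claim that some $X_i$ splits $S_r$. Take a running intersection ordering $T_1,\dots,T_m$ of $\mathcal M(S_r)$, with separators $N_l$. No $T_l$ is deficient, and $d(N_l)=h(N_l)$, where both vanish on the empty set. By (4),

$$\sum_l\big(d(T_l)-d(N_l)\big)\ge h(S_r)>d(S_r).$$

So some $X_i$ hits $T_l$ but not $N_l$ for at least two indices $l$. For each $l$ such that $X_i$ hits $N_l$, join $l$ to an earlier index whose set contains $N_l$. In the resulting forest, those two indices are distinct roots. The indices of the sets containing any given token of $X_i$ lie in one tree. Hence $X_i$ splits $S_r$.

An *improvement at $S_j$* is an admissible list with a distinguished member $Y\ni\bar S_j$ such that:

- adding the token $S_j$ to $Y$ makes the score exceed the maximum;
- every $X_i$ that hits $S_j$ is still in its place, unchanged and not distinguished.

The distinguished member cannot hit $S_j$, since the list itself would then exceed the maximum score.

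We construct an improvement at each $S_j$ by induction on $j$. Since $d(\bar S_j)=h(\bar S_j)\ge h(S_j)>d(S_j)$, some member $W$ of the original list contains $\bar S_j$ and does not hit $S_j$. If $W$ does not hit $f$, keep the original list and distinguish $W$.

Otherwise, let $l<j$ be the largest index such that $W$ hits $S_l$. Take an improvement at $S_l$, with distinguished member $Y$. If $\bar S_j\in Y$, it is already an improvement at $S_j$. So assume that $\bar S_j\notin Y$.

The set $S_j$ lies in no member of $\mathcal M(S_l)$ other than $S_{l+1}$. Indeed, the intersection of two such members would belong to $\mathcal L$ and would contain $\bar S_j\in W$, so $W$ would hit $S_{l+1}$. It follows that $W\cup\{S_j\}$ splits $S_l$.

Apply Claim 11 to $W\cup\{S_j\}$ and $Y$. Distinguish the configuration that receives the extra token $S_j$, and remove that token. The new list is admissible by Lemma 6(iii), and it is an improvement at $S_j$.

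Finally, take an improvement at $S_r$. Apply Claim 11 to an original member that splits $S_r$ and to the distinguished member. The result is an admissible list whose score exceeds the maximum. This contradiction shows that $f$ is not deficient. □
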